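\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,algorithm,algpseudocode}
\usepackage[title]{appendix}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{exa}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\mm}{\mathfrak{m}}

\begin{document}

\title{The rank of the matrix distance determines the price of kernel selection in $k$-sample testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel tests that select their bandwidth from the data lose an iterated logarithm, and with two samples this loss cannot be avoided. We ask whether the eigenvalues of the kernel-based matrix distance between $k$ samples can reduce it. We find the exact adaptive detection boundary, constant included, for Sobolev alternatives whose matrix distance has rank at most $r$, for every $r$. One permutation test attains the boundary without knowing the smoothness, the relevant variables or the rank. For $r=o(k)$ the boundary has a closed form, which involves the large deviation rate of the leading eigenvalue of a Gaussian matrix. In fixed dimension and for fixed rank, adaptation costs nothing, even in the constant, if and only if $k/\log\log n\to\infty$. For rank one, the leading eigenvalue of the matrix distance is an optimal statistic.

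\smallskip
\noindent\textbf{Keywords}: Adaptive testing, $k$-sample test, Matrix distance, Spiked random matrix, Tuning parameter selection.
\end{abstract}

A kernel test attains the minimax separation rate when its bandwidth matches the smoothness of the alternative. If the smoothness is unknown, several bandwidths must be tried, and the search has a price. Spokoiny \cite{Spo} proved that this price cannot be avoided in signal detection. In terms of sample size it is a factor of order $\sqrt{\log\log n}$, and exact constants are given in \cite{IS}. An iterated logarithm likewise appears in the adaptive two-sample tests of Li and Yuan \cite{LY} and Schrab et al.\ \cite{Sch}, and in the recent ones of \cite{EFS,HS}.

Less is known when there are many samples. Zhan and Hart \cite{ZH} compare a large number of densities, and Kim \cite{Kim} proves the optimality of a maximum-type test for a fixed kernel. Markatou and Saraceno \cite{MS} arrange all the comparisons in a $k\times k$ \emph{matrix distance}. They observe that its eigenanalysis describes the linear relations among the distributions, although both of their test statistics are linear in the matrix. They choose the bandwidth by simulation and leave the theory of this choice open.

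This article connects these two topics by asking: \emph{do the eigenvalues of the matrix distance make the kernel cheaper to select?} We measure the strength of an alternative by a number $\tau$, which is proportional to the total sample size $n$. We write $L$ for the logarithm of the number of essentially different kernels, so that $L=\log\log n$ in fixed dimension. Without information on the rank, the adaptive detection boundary is $\tau=2\sqrt{(k-1)L}$. If the rank is at most $r=o(k)$, we show that it is
\begin{equation}\label{eq:main}
\tau\sim r\sqrt{k}\;\vartheta\Big(\frac{L}{rk}\Big)\sqrt{1-e^{-4L/r^2}},
\end{equation}
where $\vartheta:[0,\infty)\to[1,\infty)$ is the inverse of
\[
I(\theta)=\frac{\theta^2}{4}-\log\theta-\frac{1}{4\theta^2},\qquad\theta\ge1 .
\]
For fixed $r$, the boundary for a statistician who is told the smoothness and the relevant variables is $r\sqrt k$. The price of selection is therefore exactly $\vartheta(L/(rk))$, which tends to one as soon as $k/L\to\infty$.

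Section \ref{sec:setup} describes the model. Section \ref{sec:main} presents the test, the boundary and the closest earlier results. Computation is discussed in Section \ref{sec:num} and the scope of the results in Section \ref{sec:disc}. All proofs are in the Appendix.

\section{Kernel-based matrix distances and their rank}\label{sec:setup}

We observe independent samples $x^{(i)}_1,\dots,x^{(i)}_m\sim F_i$, $i=1,\dots,k$, on the torus $[0,1)^d$, and test $\mathcal H_0:F_1=\dots=F_k$. Put $n=km$, $\nu=k-1$ and $\bar F=k^{-1}\sum_iF_i$. For a nonnegative definite kernel $K$, the matrix distance of \cite{MS} has entries
\[
D_{ij}=\iint K(x,y)\,d(F_i-\bar F)(x)\,d(F_j-\bar F)(y).
\]
We call $\dim\operatorname{span}\{F_i-\bar F\}$ the \emph{rank} of $(F_1,\dots,F_k)$. It bounds the rank of $D$, with equality for characteristic kernels.

\begin{exa}
If the $F_i$ are mixtures, in arbitrary proportions, of the same $r+1$ unknown distributions, then the rank is at most $r$. If one sample differs from all the others, as in most of the simulations in \cite{MS}, the rank is one.
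\end{exa}

The differences are sought in an unknown set $S$ of $q$ variables; the classical problem is $q=d$. Throughout, $n\to\infty$ and we assume that
\begin{itemize}
\item[](i) $q\ge1$, $R>0$, $M\ge2$ and $q/4<s_0<s_1$ are fixed;
\item[](ii) $k\ge2$, $d\ge q$ and $1\le r\le\nu$ may depend on $n$, with $\log k+\log d=o(\log n)$.
\end{itemize}
Let $\mathcal F$ be the set of $k$-tuples all of whose $q$-dimensional marginals have densities bounded by $M$. For $|S|=q$, let $f_{i,S}$ and $\bar f_S$ be the marginal densities of $F_i$ and $\bar F$, and put
\[
\Delta_i=f_{i,S}-\bar f_S,\qquad\rho^2=\frac1k\sum_{i=1}^k\|\Delta_i\|_2^2 .
\]
We use the orthonormal basis $\phi_\omega(x)=\cos(2\pi\omega^\top x)+\sin(2\pi\omega^\top x)$, $\omega\in\mathbb Z^q$, and the Sobolev seminorm $\|g\|_{(s)}^2=\sum_\omega|\omega|^{2s}\langle g,\phi_\omega\rangle^2$. Set
\[
a_j=\int_{\mathbb R^q}(1-|u|^{2s})_+^j\,du,\qquad
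\kappa_s=\frac{4s}{4s+q}\Big(\frac{q}{4s+q}\Big)^{q/(4s)}a_2^{-1/2}.
\]
Integration in polar coordinates gives $a_2/a_1=4s/(4s+q)$.

\begin{definition}
The class $\mathcal A_r(s,S,\tau)$ consists of the elements of $\mathcal F$ of rank at most $r$ such that $k^{-1}\sum_i\|\Delta_i\|_{(s)}^2\le R^2$ and
\begin{equation}\label{eq:sep}
\rho\ge\Big(\frac{R^{q/(2s)}\,\|\bar f_S\|_2\,\tau}{\kappa_s\,n}\Big)^{2s/(4s+q)}.
\end{equation}
The class $\mathcal A_r(\tau)$ is the union of these over $s\in[s_0,s_1]$ and $|S|=q$.
\end{definition}

For a given separation, a factor in $\tau$ is the same factor in the sample size. The size of the search is measured by
\[
L=\log\Big\{\binom dq\log n\Big\}.
\]

\section{Kernel selection and the spectrum of the matrix distance}\label{sec:main}

Let $G$ be a $\nu\times\nu$ matrix from the Gaussian orthogonal ensemble (GOE), with variance 1 off the diagonal and 2 on it. Let $P$ be an independent, uniformly distributed orthogonal projection of rank $r$. The log-likelihood ratio of $tP+G$ against $G$, and the corresponding Kullback--Leibler divergence, are
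\[
\ell_{r,t}(W)=\log\E\exp\Big\{\frac t2\tr(PW)\Big\}-\frac{rt^2}{4},\qquad J_r(t)=\E\,\ell_{r,t}(tP+G).
\]
The function $\ell_{r,t}$ depends only on the eigenvalues of $W$. For $r=\nu$ it is an affine function of the trace. The function $J_r$ increases continuously from $0$ to $\infty$ (Section \ref{app:gauss}).

\begin{definition}
Let $t_r^*$ solve $J_r(t_r^*)=L$, and put $\tau_r^*=r\,t_r^*$.
\end{definition}

\subsection{\textit{k}-Sample tests}

We use kernels with the weights of Ermakov \cite{Erm},
\begin{equation}\label{eq:kernel}
K(x,y)=\sum_{\omega\ne0}w_\omega\phi_\omega(x_S)\phi_\omega(y_S),\qquad w_\omega=(1-|h\omega|^{2s})_+ .
\end{equation}
The family $\mathcal K$ is obtained by taking every $S$, every $s$ in a grid of $[s_0,s_1]$ with $O(L)$ points and mesh at most $1/L$ that contains $s_1$, and every bandwidth $h=e^{-j/L}$, $j\in\mathbb N$, between $m^{-1/q}$ and $n^{-1/(4s_1+q)}$. Thus $|\mathcal K|=O(L^2e^L)$.

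Let $H$ be a $k\times\nu$ matrix of orthonormal contrasts. For $K\in\mathcal K$ define
\[
\hat D_{ij}=\frac{1}{m(m-1)}\sum_{l\ne l'}K(x^{(i)}_l,x^{(j)}_{l'}),\qquad
\hat\sigma^2=\frac{1}{k^2m(m-1)}\sum_{i,j}\sum_{l\ne l'}K(x^{(i)}_l,x^{(j)}_{l'})^2,
\]
and $W_K=mH^\top\hat DH/\hat\sigma$, with $W_K=0$ if $\hat\sigma=0$. Centering the kernel would not change $H^\top\hat DH$. Unlike \cite{MS}, we omit the pairs $l=l'$ also off the diagonal, as in the paired statistic of \cite{Gre}. Apart from this, their statistic $T_n$ equals $k\tr(H^\top\hat DH)$.

Put $\eta=L^{-1/4}$, $t_j=(1+3\eta)t_j^*$ and $\mathcal R=\{j\le\nu:j\le L\}\cup\{\nu\}$. Our statistic is
\[
\mathcal T=\max_{K\in\mathcal K}\max_{j\in\mathcal R}\ell_{j,t_j}(W_K).
\]
To calibrate it, permute each row $(x^{(1)}_l,\dots,x^{(k)}_l)$ uniformly, independently over $l$, and recompute the statistic. Repeat this to obtain $\mathcal T_1,\dots,\mathcal T_B$, where $B$ is fixed and $B+1\ge1/\alpha$. Reject when $1+\#\{b:\mathcal T_b\ge\mathcal T\}\le\alpha(B+1)$. The test uses none of $s$, $S$, $R$, $M$ and $r$.

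\begin{proposition}\label{prop:upper}
The permutation test has level $\alpha$ for every $n$ and every common distribution. For every $\varepsilon>0$ and every sequence $r$, its power tends to one uniformly over $\mathcal A_r((1+\varepsilon)\tau_r^*)$. The same power statement holds for the test that rejects when $\mathcal T>(1+\eta/2)L$, whose level tends to zero uniformly over the null elements of $\mathcal F$.
\end{proposition}
\begin{proof}See Section \ref{app:upper}.\end{proof}

No test does better, even if it is given the rank and the null distribution.

\begin{proposition}\label{prop:lower}
Let $\E_0$ denote expectation when all the $F_i$ are uniform. For every $\varepsilon\in(0,1)$, every sequence $r$ and every sequence of tests $\varphi$,
\[
\inf_{\mathcal A_r((1-\varepsilon)\tau_r^*)}\E\varphi\le\E_0\varphi+o(1).
\]
\end{proposition}
\begin{proof}See Section \ref{app:lower}.\end{proof}

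\subsection{The price of selecting the kernel}

The boundary $\tau_r^*$ can be evaluated as follows.

\begin{proposition}\label{prop:formula}
We have $\tau_\nu^*=2\sqrt{\nu L}$ and, with absolute constants,
\begin{equation}\label{eq:order}
\tau_r^*\asymp\sqrt k\,\min\Big\{\sqrt L,\ r+\sqrt{rL/k}\Big\},\qquad1\le r\le\nu .
\end{equation}
If $r=o(k)$, then $\tau_r^*$ is asymptotically equal to the right-hand side of \eqref{eq:main}.
\end{proposition}
\begin{proof}See Section \ref{app:formula}.\end{proof}

The next result gives a simpler optimal statistic for rank one, and the benchmark against which the price is measured. We write $\lambda_1$ for the largest eigenvalue. A class is \emph{consistently testable} if some sequence of tests has both errors tending to zero, uniformly over the class and over the null elements of $\mathcal F$.

\begin{proposition}\label{prop:eig}
Let $\varepsilon\in(0,1)$.
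\begin{itemize}
\item[](a) The permutation test based on $\max_{K\in\mathcal K}\lambda_1(W_K)$ has level $\alpha$, and its power tends to one uniformly over $\mathcal A_1((1+\varepsilon)\tau_1^*)$.
\item[](b) Let $r$ be fixed, let $k\to\infty$, and let $s\in[s_0,s_1]$ and $S$ be known. Then $\mathcal A_r(s,S,(1+\varepsilon)r\sqrt k)$ is consistently testable and $\mathcal A_r(s,S,(1-\varepsilon)r\sqrt k)$ is not.
\end{itemize}
\end{proposition}
\begin{proof}See Section \ref{app:eig}.\end{proof}

For fixed $r$ and $k\to\infty$, Propositions \ref{prop:upper}--\ref{prop:eig} show that ignorance of $s$ and $S$ multiplies the required sample size by $(1+o(1))\,\vartheta(L/(rk))$. \emph{Selection is thus asymptotically free if and only if $k/L\to\infty$.} At the other extreme, $\vartheta(y)\sim2\sqrt y$ as $y\to\infty$, and the classical order $\sqrt L$ returns. By \eqref{eq:order}, it also returns once $r$ is of order $\sqrt L$, however large $k$ is.

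\begin{exa}
Suppose the samples are mixtures of two unknown distributions, which differ in $q$ unknown variables out of $d$. If $k/(\log d+\log\log n)\to\infty$, the leading eigenvalue detects every alternative with $\tau\ge(1+\varepsilon)\sqrt k$. Knowing the variables and the smoothness would not lower this boundary. The boundary for unrestricted rank is larger by the factor $2\sqrt L$.
\end{exa}

\subsection{Related results in the literature}

Low rank does not improve the rate when the kernel is known. In that case $\tr W_K$ already gives any prescribed power at $\tau$ of order $\sqrt k$, whatever the rank, and Proposition \ref{prop:eig}(b) shows that this order is needed for rank one. Carpentier and Nickl \cite{CN} found a similar effect in low rank signal detection. The benefit of low rank lies in the tails. A standardized trace exceeds the level $x$ with probability about $e^{-x^2/2}$, while the leading eigenvalue exceeds a fixed multiple of its typical value with probability exponentially small in $k$.

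Adaptation with many channels has been studied under sparsity assumptions by Ingster and Lepski \cite{IL} and Kotekal and Gao \cite{KG}. Chan and Walther \cite{CW} showed that scanning many aligned sequences has little cost unless the search is exponentially large in their number. Our alternatives need not be sparse, and we are not aware of an earlier result on how the price of adaptation depends on the rank.

For a single spiked Gaussian matrix, the detection threshold $\sqrt\nu$ and the likelihood ratio below it are studied in \cite{PWBM,EKJ,JCL}; Proposition \ref{prop:eig}(b) transfers this threshold to densities. The function $I$ is the large deviation rate of \cite{BDG}, and the limit \eqref{eq:super} below belongs to the theory of spherical integrals of sublinear rank \cite{HK}. We include short proofs of the asymptotics we need, one of which rests on a convexity theorem of Chen \cite{Chen}. Mixing over bandwidths in the lower bound goes back to \cite{Spo}.

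\section{Numerical aspects}\label{sec:num}

The statistic $\mathcal T$ requires spherical integrals and the numbers $t_j^*$. These can be approximated by simulating Gaussian matrices. The test of Proposition \ref{prop:eig}(a) needs neither, and is summarized in Algorithm \ref{alg}.

\begin{algorithm}[h]
\caption{Leading eigenvalue test with kernel selection.}\label{alg}
\begin{algorithmic}[1]
\State For each $K\in\mathcal K$, compute the kernel matrix of the pooled sample and $\hat\sigma$.
\State Compute $\max_K\lambda_1(W_K)$.
\State Permute the sample labels within each row and repeat step 2; do this $B$ times.
\State Reject if the resulting permutation $p$-value is at most $\alpha$.
\end{algorithmic}
\end{algorithm}

The permutations leave $\hat\sigma$ unchanged. Given the kernel matrix, each evaluation takes $O(n^2+k^3)$ operations, against $O(n^2)$ for the trace. The limiting price decreases slowly with $k$: we have $\vartheta(1)\approx2.9$, $\vartheta(0.1)\approx1.7$ and $\vartheta(0.01)\approx1.3$. These are asymptotic values, and we report no simulations.

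\section{Discussion and Conclusions}\label{sec:disc}

The eigenvalues of the matrix distance carry information that matters for testing once the kernel has to be selected. The adaptive boundary is the point at which the divergence of a spiked Gaussian matrix equals the logarithm of the size of the search. With many samples and bounded rank, the iterated logarithm disappears, and so does the cost of finding a fixed number of relevant variables.

Our proofs require equal sample sizes, smoothness above $q/4$, and subpolynomial growth of $k$ and $d$. The exact constant is attained with the kernels \eqref{eq:kernel}, and we do not claim it for the normal kernel. The boundary is minimax over $\bar F$, with the uniform distribution least favorable under the normalization \eqref{eq:sep}. When $r$ is proportional to $k$, it is exact but is in general given only through the equation $J_r(t)=L$.

\begin{appendices}
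\section{Proofs}

Matrices carry the Frobenius norm and inner product unless stated otherwise. We write $a\lesssim b$ for $a\le n^{o(1)}b$, so that powers of $k$ and $e^L$ are absorbed. A quantity is \emph{negligible} if, for some $c>0$ and all large $n$, its norm exceeds $n^{-c}$ with probability at most $n^{-c}$. The quoted results (R1)--(R4) are stated in Section \ref{app:quoted}.

\subsection{The spiked Gaussian model}\label{app:gauss}

Let $\mathbb Q_t$ be the law of $tP+G$. The matrix $G/\sqrt2$ is standard normal in the space of symmetric matrices. The function $\ell_{r,t}$ is $t\sqrt r/2$-Lipschitz. It is also \emph{regular}, by which we mean convex, invariant under orthogonal conjugation and nondecreasing in the Loewner order. For regular $\psi$, the law of $\psi(tP+G)$ is the same for every value of $P$.

Put $\mm(t)=\E\|\E(P\mid tP+G)\|^2$, which lies in $[r^2/\nu,r]$. By (R1), $\mm$ is nondecreasing and $J_r'(t)=t\,\mm(t)/2$. Hence $J_r$ is convex and $J_r(t)/t^2$ is nondecreasing. Since $\nabla\ell_{r,t}(W)=\frac t2\E(P\mid tP+G=W)$, the Gaussian Poincar\'e inequality gives
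\begin{equation}\label{eq:var}
\operatorname{Var}\ell_{r,t}(tP+G)\le\tfrac12t^2\,\mm(t)=tJ_r'(t).
\end{equation}

\begin{lemma}\label{lem:gauss}
\begin{itemize}
\item[](a) Let $\psi$ be regular and $A\succeq0$, with rank at most $r$ and $\tr A\ge ru$. Then $\psi(A+G)$ is stochastically larger than $\psi(uP+G)$. Moreover, $\tau_r^*$ is nondecreasing in $r$.
\item[](b) If $\varepsilon\in(0,1)$ is fixed and $t=(1-\varepsilon)t_r^*$, then $\mathbb Q_t\{\ell_{r,t}>(1-\varepsilon)L\}\to0$.
\item[](c) If $t=(1+3\eta)t_r^*$, then $\mathbb Q_t\{\ell_{r,t}\le(1+\eta)L\}\to0$.
\item[](d) With the last expression read as $+\infty$ when $t^2\ge\nu-r+1$,
\[
\max\Big\{\frac{r^2t^2}{4\nu},\frac r4(t-2\sqrt\nu)_+^2\Big\}\le J_r(t)\le\min\Big\{\frac{rt^2}{4},-\frac{r^2}{4}\log\Big(1-\frac{t^2}{\nu-r+1}\Big)\Big\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) The map $A\mapsto\Pb\{\psi(A+G)\le x\}$ is invariant and nonincreasing, and it is log-concave by (R2). Take an $r$-dimensional subspace containing the range of $A$, and average the $r$ cyclic shifts of the eigenvalues of $A$ in it. The result is $\tr A/r$ times a projection of rank $r$, which proves the first claim.

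For $r\le r'$, apply this claim with rank $r'$, $A=t_r^*P$, $u=\tau_r^*/r'$ and $\psi=\ell_{r',u}$. Since $\E e^{\psi(G)}=1$, the variational formula for the divergence gives $L\ge\E\psi(t_r^*P+G)\ge J_{r'}(u)$. Thus $\tau_r^*\le\tau_{r'}^*$.

(b) We have $J_r(t)\le(1-\varepsilon)^2L$, and convexity gives $tJ_r'(t)\le L/\varepsilon$. Apply \eqref{eq:var} and Chebyshev's inequality.

(c) The integral of $J_r'/J_r^2$ over $[(1+2\eta)t_r^*,t]$ is at most $1/L$. So some $u$ in this interval has $uJ_r'(u)/J_r(u)^2=O(1/(\eta L))$. Also $J_r(u)\ge(1+2\eta)^2L$. For the event $E=\{\ell_{r,u}>(1+2\eta)L\}$, monotonicity, \eqref{eq:var} and Markov's inequality give
\[
\mathbb Q_t(E^c)\le\mathbb Q_u(E^c)=O\big(1/(\eta^3L)\big),\qquad\mathbb Q_0(E)\le e^{-(1+2\eta)L}.
\]
The probability in (c) is at most $\mathbb Q_t(E^c)+e^{(1+\eta)L}\mathbb Q_0(E)$, which tends to zero.

(d) The bounds $r^2t^2/(4\nu)$ and $rt^2/4$ follow from those on $\mm$. Let $\psi$ be the sum of the $r$ largest eigenvalues. It is $\sqrt r$-Lipschitz, $\E\psi(G)\le2r\sqrt\nu$ by (R3), and $\E\psi(tP+G)\ge rt$. Gaussian concentration and the variational formula give $J_r(t)\ge zr(t-2\sqrt\nu)-rz^2$ for every $z\ge0$. Optimizing in $z$ yields the second lower bound.

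For the last bound, let $O$ be the upper left $r\times r$ block of a Haar orthogonal matrix, and let $Z$ be an independent $r\times r$ standard normal matrix. Given the previous columns, each of the first $r$ Haar columns is uniform on the unit sphere of a subspace of dimension at least $\nu-r+1$. Hence $\E(e^{t\langle Z,O\rangle}\mid Z)\le\exp\{t^2\|Z\|^2/(2(\nu-r+1))\}$. With $P'$ an independent copy of $P$,
\begin{equation}\label{eq:second}
\E e^{2\ell_{r,t}(G)}=\E e^{t^2\tr(PP')/2}=\E e^{t\langle Z,O\rangle}\le\Big(1-\frac{t^2}{\nu-r+1}\Big)^{-r^2/2}.
\end{equation}
By (R4), $\Psi(z)=z^{-1}\log\E e^{z\ell_{r,t}(G)}$ is convex. Since $\Psi(1)=0$ and $\Psi'(1)=J_r(t)$, we get $J_r(t)\le\Psi(2)$, and \eqref{eq:second} completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:formula}}\label{app:formula}

Inverting Lemma \ref{lem:gauss}(d) gives
\begin{equation}\label{eq:bounds}
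\max\Big\{2\sqrt{rL},\ r\sqrt{(\nu-r+1)(1-e^{-4L/r^2})}\Big\}\le\tau_r^*\le\min\Big\{2\sqrt{\nu L},\ 2r\sqrt\nu+2\sqrt{rL}\Big\}.
\end{equation}
This determines $\tau_\nu^*$. It also proves \eqref{eq:order}: use the first lower bound if $r>\nu/2$, and both lower bounds otherwise.

Now let $r=o(\nu)$ and fix $\theta>0$. Write $P=UU^\top$, with $U$ a uniform $\nu\times r$ orthonormal frame, and put $X=\theta P+G/\sqrt\nu$. We begin with the usual resolvent calculation for low rank perturbations \cite{BGN}. Let $\mu_0$ be the semicircle law and $g$ its Stieltjes transform. For real $z>\theta+4$, concentration on the sphere and a net of size $9^r$ show that $U^\top(z-G/\sqrt\nu)^{-1}U-g(z)\Id\to0$ in operator norm, in probability. By the resolvent identity, the same holds for $U^\top(z-X)^{-1}U$ with the limit $g/(1-\theta g)$. This is the Stieltjes transform of
\[
\mu_\theta(dx)=\frac{\mu_0(dx)}{1-\theta x+\theta^2}+(1-\theta^{-2})_+\,\delta_{\theta+1/\theta}(dx).
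\]
With probability tending to one $\|X\|_{\rm op}\le\theta+3$, and the functions $(z-\cdot)^{-1}$ span a dense subspace of $C[-\theta-3,\theta+3]$. Therefore
\begin{equation}\label{eq:spec}
\Big\|U^\top f(X)U-\Big(\int f\,d\mu_\theta\Big)\Id\Big\|_{\rm op}\to0\quad\text{in probability}
\end{equation}
for every bounded continuous $f$. By sandwiching, this extends to indicators of intervals whose endpoints are not atoms.

Conjugating by a reflection in an eigenvector of $X$ leaves $X$ unchanged. Hence $\E(P\mid X)$ is diagonal in the eigenbasis $(v_i)$ of $X$. For any finite partition of the line into intervals $\mathcal I$ as above,
\[
\mm(\theta\sqrt\nu)\le\E\sum_i(v_i^\top Pv_i)^2\le\E\sum_{\mathcal I}\|U^\top1_{\mathcal I}(X)U\|^2=r\Big\{\sum_{\mathcal I}\mu_\theta(\mathcal I)^2+o(1)\Big\}.
\]
Refining the partition gives $\limsup\mm(\theta\sqrt\nu)/r\le(1-\theta^{-2})_+^2$. In the other direction, the Cauchy--Schwarz inequality gives
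\begin{equation}\label{eq:cs}
\mm(\theta\sqrt\nu)\ge\{\E\langle P,f(X)\rangle\}^2/\E\|f(X)\|^2 .
\end{equation}
For $\theta>1$, take a continuous $f$ with values in $[0,1]$ that vanishes below $2+\delta$, for a small $\delta>0$, and equals one at $\theta+1/\theta$. Interlacing and (R3) give $\E\|f(X)\|^2\le r+o(1)$. Then \eqref{eq:spec} and \eqref{eq:cs} show that $\mm(\theta\sqrt\nu)/r\to(1-\theta^{-2})^2$. Since $I'(\theta)=\theta(1-\theta^{-2})^2/2$, bounded convergence yields
\begin{equation}\label{eq:super}
J_r(\theta\sqrt\nu)/(r\nu)\to I(\theta),\qquad\theta\ge1 .
\end{equation}
For $\theta<1$, take a bounded continuous $f$ equal to $d\mu_\theta/d\mu_0$ on $[-2,2]$. The generating function of the Chebyshev polynomials gives $\int f\,d\mu_\theta=\int f^2d\mu_0=1/(1-\theta^2)$. The empirical spectral distribution of $X$ tends to $\mu_0$, so \eqref{eq:cs} gives $\liminf\nu\,\mm(\theta\sqrt\nu)/r^2\ge1/(1-\theta^2)$. By Fatou's lemma and Lemma \ref{lem:gauss}(d),
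\begin{equation}\label{eq:sub}
J_r(\theta\sqrt\nu)/r^2\to-\tfrac14\log(1-\theta^2),\qquad\theta<1 .
\end{equation}

Pass to a subsequence on which $L/(r\nu)\to y$ and $L/r^2\to z$ in $[0,\infty]$. Note that $y>0$ forces $z=\infty$. We obtain \eqref{eq:main} in each case:
\begin{itemize}
\item If $y=\infty$, then \eqref{eq:bounds} gives $\tau_r^*\sim2\sqrt{rL}$.
\item If $0<y<\infty$, then \eqref{eq:super} gives $t_r^*/\sqrt\nu\to\vartheta(y)$.
\item If $y=0$, then the second lower bound in \eqref{eq:bounds} is asymptotically equal to \eqref{eq:main}. It is matched by \eqref{eq:super} when $z=\infty$, by \eqref{eq:sub} when $0<z<\infty$, and by the bound $2\sqrt{\nu L}$ when $z=0$. \qed
\end{itemize}

\subsection{Gaussian approximation of the matrix distance}

Consider a kernel of the form \eqref{eq:kernel} with general weights $0\le w_\omega=w_{-\omega}\le1$, of which $p$ are nonzero. We call it \emph{admissible} if $n^{c_0}\le p\le C_0m$ and $\sum w_\omega^2\ge p/C_0$, for fixed positive constants $c_0,C_0$. All kernels in $\mathcal K$ are admissible. Put
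\[
\sigma^2=\iint K^2\,d\bar F\,d\bar F,\qquad A=mH^\top DH/\sigma,\qquad V=mH^\top\hat DH/\sigma .
\]

\begin{lemma}\label{lem:clt}
Let $(F_1,\dots,F_k)\in\mathcal F$ and let $K$ be admissible.
\begin{itemize}
\item[](a) We have $\sum w_\omega^2\le\sigma^2\le\|\bar f_S\|_2^2\sum w_\omega^2$ and $\E\|V-A\|^2\lesssim1+\tr A/\sigma$, and $\hat\sigma/\sigma-1$ is negligible.
\item[](b) If $\tr A\lesssim1$ and $\rho$ is negligible, there is a coupling with $G$ under which $V-A-G$ and $W_K-A-G$ are negligible.
\item[](c) If $W_K$ is computed from randomly permuted rows, there is a coupling under which $W_K-G$ is negligible, uniformly over $\mathcal F$ and $K$.
\end{itemize}
\end{lemma}

\begin{proof}
As a function of $x_S-y_S$, $K^2$ has nonnegative Fourier coefficients. The largest is the one at zero, which equals $\sum w_\omega^2$. Parseval's identity gives the bounds on $\sigma^2$, and also $\iint K^2\Delta_i\Delta_i\le\sigma^2\|\Delta_i\|_2^2$. The statistic $\hat\sigma^2$ is a $U$-statistic in the rows, with mean $\sigma^2$. Its kernel is at most $p^2$, and its conditional mean given one row is at most $Mp$. Its variance is therefore $O(p^2/m+p^3/m^2)=O(\sigma^4/m)$.

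Let $\Phi(x)=(\sqrt{w_\omega}\,\phi_\omega(x_S))_\omega\in\mathbb R^p$, so that $|\Phi|^2\le p$. Let $u_i=\E\Phi$ and $\Gamma_i=\E\Phi\Phi^\top$ under $F_i$, and let $\Gamma$ be the average of the $\Gamma_i$. Then
\[
|u_i|^2\le M,\qquad\|\Gamma_i\|_{\rm op}\le M,\qquad\|\Gamma\|=\sigma,\qquad\|\Gamma_i-\Gamma\|\le\sigma\|\Delta_i\|_2 .
\]
Let $\xi_l$ be $H^\top$ times the $k\times p$ matrix with rows $\Phi(x_l^{(i)})^\top$. Put $\Theta=\E\xi_l$ and $\zeta_l=\xi_l-\Theta$. The $\zeta_l$ are i.i.d., $A=m\Theta\Theta^\top/\sigma$, and
\begin{equation}\label{eq:hoeff}
V-A=\frac1\sigma\sum_l(\zeta_l\Theta^\top+\Theta\zeta_l^\top)+Q,\qquad Q=\frac{1}{\sigma(m-1)}\sum_{l\ne l'}\zeta_l\zeta_{l'}^\top .
\end{equation}
Write $\zeta_{la}\in\mathbb R^p$ for row $a$ of $\zeta_l$, and put $\Sigma_{ab}=\E\zeta_{1a}\zeta_{1b}^\top$. For the original data, $\Sigma_{ab}=\sum_iH_{ia}H_{ib}(\Gamma_i-u_iu_i^\top)$. For permuted rows, $\Theta=0$ and
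\[
\Sigma_{ab}=\delta_{ab}\Big(\Gamma-\frac{1}{k(k-1)}\sum_{i\ne j}u_iu_j^\top\Big).
\]
In both cases $\|\Sigma_{ab}\|_{\rm op}\le2M$ and $\|\zeta_l\|^2\le4kp$. The linear term in \eqref{eq:hoeff} has second moment $\lesssim\tr A/\sigma$, and
\begin{equation}\label{eq:cov}
\operatorname{Cov}(Q_{ab},Q_{a'b'})=\frac{m}{(m-1)\sigma^2}\big\{\langle\Sigma_{aa'},\Sigma_{bb'}\rangle+\langle\Sigma_{ab'},\Sigma_{ba'}\rangle\big\}.
\end{equation}
This completes (a). In cases (b) and (c), the linear term and $(\Sigma_{ab}-\delta_{ab}\Gamma)/\sigma$ are negligible. By \eqref{eq:cov}, the covariances of $Q$ and $G$ then differ by a negligible amount.

It remains to show that $Q$ is close to Gaussian. It is the sum of the martingale differences
\[
d_l=\frac{\zeta_lZ_l^\top+Z_l\zeta_l^\top}{\sigma(m-1)},\qquad Z_l=\sum_{j<l}\zeta_j .
\]
Each conditional covariance of two entries of $d_l$ is a sum of four terms of the form $Z_{la}^\top\Sigma_{bb'}Z_{la'}/(\sigma(m-1))^2$. Separating diagonal and off-diagonal summands shows that the numerator has variance $\lesssim mp^2+m^2p$. Hence
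\[
\sum_l\E\big\|\operatorname{Cov}(d_l\mid\zeta_1,\dots,\zeta_{l-1})-\operatorname{Cov}(d_l)\big\|\lesssim m^{-1/2}+p^{-1/2}.
\]
Given $\zeta_l$, the variable $\zeta_{la}^\top Z_{lb}$ is a sum of fewer than $m$ independent centered terms, each of size $\lesssim p$ and variance $\lesssim p$. Its fourth moment is $\lesssim m^2p^2+mp^3\lesssim m^2p^2$. Therefore $\sum_l\E\|d_l\|^3\lesssim m^{-1/2}$.

Replace $d_m,\dots,d_1$ in turn by independent centered Gaussian matrices with the same unconditional covariances. Their sum $G'$ has the covariance of $Q$. Taylor's formula gives, for smooth $g$,
\[
|\E g(Q)-\E g(G')|\lesssim(m^{-1/2}+p^{-1/2})(\|g''\|_\infty+\|g'''\|_\infty).
\]
Gaussian smoothing at scale $\delta<1$ changes a 1-Lipschitz function by $\lesssim\delta$ and makes these derivatives $\lesssim\delta^{-2}$. Taking $\delta$ to be a small negative power of $n$ shows that the Wasserstein distance between $Q$ and $G'$ is negligible. So is the distance between $G'$ and $G$. Kantorovich duality and Markov's inequality provide the coupling. Finally, $W_K=(\sigma/\hat\sigma)V$, and $\hat\sigma$ is unchanged by the permutations.
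\end{proof}

\subsection{Proof of Proposition \ref{prop:upper}}\label{app:upper}

Under $\mathcal H_0$ the variables $\mathcal T,\mathcal T_1,\dots,\mathcal T_B$ are exchangeable, which gives the level. Put $x=(1+\eta/2)L$. By \eqref{eq:bounds}, the functions $\ell_{j,t_j}$ have Lipschitz constants $\lesssim1$. Lemma \ref{lem:clt}(c) and Markov's inequality give, uniformly over $\mathcal F$,
\begin{equation}\label{eq:null}
\Pb(\mathcal T_b>x)\le|\mathcal K||\mathcal R|\,(e^{1-x}+n^{-c})=O(L^3e^{-\eta L/2})+n^{-c+o(1)}\to0 .
\end{equation}
Under $\mathcal H_0$ the same bound holds for $\mathcal T$. It remains to prove that $\Pb(\mathcal T>x)\to1$ along any sequence of alternatives in $\mathcal A_r(s,S,\tau)$, where $\tau=(1+\varepsilon)\tau_r^*=n^{o(1)}$ and $s,S$ may vary with $n$.

Let $\rho_0$ be the right-hand side of \eqref{eq:sep}, and define $h$ by $R^2h^{2s}=q\rho_0^2/(4s+q)$. Then $h=n^{-2/(4s+q)+o(1)}$, which lies inside the range of the grid because $s_0>q/4$. Round $s$ up and $h$ down to obtain $K\in\mathcal K$. Its weights satisfy $w_\omega\ge1-|h\omega|^{2s}$ and $\sum w_\omega^2=(1+o(1))a_2h^{-q}$. Thus
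\[
\tr(H^\top DH)=\tr D\ge k(\rho^2-R^2h^{2s})\ge\frac{4s}{4s+q}\,k\rho^2 .
\]
By Lemma \ref{lem:clt}(a) and the definition of $\kappa_s$,
\begin{equation}\label{eq:signal}
\tr A\ge(1-o(1))\,\tau\rho^2/\rho_0^2 .
\end{equation}
The matrix $A$ is nonnegative definite, of rank at most $r$. After passing to a subsequence, either $\tr A\ge n^c$ for some $c>0$, or $\tr A\lesssim1$.

In the first case, Lemma \ref{lem:clt}(a) gives $\tr W_K/\tr A\to1$ in probability. Then $\ell_{\nu,t_\nu}(W_K)=t_\nu\tr W_K/2-\nu t_\nu^2/4$ exceeds $x$ with probability tending to one.

In the second case, \eqref{eq:signal} shows that $\rho$ is negligible, so Lemma \ref{lem:clt}(b) applies. Take $j=r$ if $r\le L$, and $j=\nu$ otherwise. If $r>L$, monotonicity of $\tau_r^*$ and \eqref{eq:bounds} at rank $\lceil L^{2/3}\rceil$ give $\tau_r^*\ge(1-o(1))\tau_\nu^*$. In both situations $\tr A\ge jt_j$ for large $n$. By Lemma \ref{lem:gauss}(a) and (c),
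\[
\Pb\{\ell_{j,t_j}(W_K)>x\}\ge\Pb\{\ell_{j,t_j}(A+G)>(1+\eta)L\}-o(1)\to1 .\qquad\qed
\]

\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}

We prove the claim with $4\varepsilon$ in place of $\varepsilon$. Put $t=(1-\varepsilon)t_r^*=n^{o(1)}$. All estimates below are uniform in $s$ and $S$.

\medskip\noindent\emph{The priors.} Define $h=h(s)$ by
\[
rt\,(a_1-a_2)\,a_2^{-1/2}h^{-2s-q/2}=n(1-\varepsilon)^2R^2 .
\]
This function is continuous and equals $n^{-2/(4s+q)+o(1)}$. We can therefore choose at least $c\log n/\log L$ values of $s$ whose bandwidths form a geometric sequence with ratio $L$. Let $\mathcal J$ consist of the pairs of such an $s$ and a set $S$. Then $|\mathcal J|\ge ce^L/\log L$.

Fix $j=(s,S)\in\mathcal J$. Keep the weights $w_\omega=1-|h\omega|^{2s}$ for those $\omega$ that have no zero coordinate and satisfy $1/L<|h\omega|<1$, and set the other weights to zero. The resulting kernel is admissible, with $p\le n^{1-c}$ because $s_0>q/4$. For $e=1,2$ we have $\sum w_\omega^e\sim a_eh^{-q}$. Different elements of $\mathcal J$ use disjoint sets of frequencies in $\mathbb Z^d$.

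Put $\sigma^2=\sum w_\omega^2$, $\beta=t/\sigma$ and $\gamma_\omega=\beta w_\omega/(1-\beta w_\omega)$. Note that $\beta$ is negligible. The prior $\pi_j$ draws a uniform frame $U$ and independent vectors $z_\omega\sim N(0,\Id_r)$, and sets
\[
b_\omega=\sqrt{\gamma_\omega/m}\;Uz_\omega,\qquad\Delta_i=\sum_\omega(Hb_\omega)_i\,\phi_\omega,\qquad f_i(x)=1+\Delta_i(x_S).
\]
The $f_i$ average to one, and the rank is at most $r$. Chebyshev's inequality shows that $A-tUU^\top$ is negligible, where $A=(m/\sigma)\sum w_\omega b_\omega b_\omega^\top$. It also gives
\[
n\rho^2=(1+o_P(1))\,rt\,a_1a_2^{-1/2}h^{-q/2},\qquad\frac1k\sum_i\|\Delta_i\|_{(s)}^2=(1+o_P(1))(1-\varepsilon)^2R^2 .
\]
Consequently $\kappa_sn\rho^{2+q/(2s)}R^{-q/(2s)}=(1+o_P(1))(1-\varepsilon)^{1+q/(2s)}\tau_r^*$. Since $q/(2s)<2$, this exceeds $(1-4\varepsilon)\tau_r^*$ with probability tending to one.

Given $U$, each $\Delta_i$ is a stationary Gaussian trigonometric polynomial of degree at most $n$. Its covariance function $C_i$ satisfies $C_i(0)\lesssim\sqrt p/m$, $\int C_i=0$ and $\int C_i^2\lesssim m^{-2}$. A union bound over a grid of polynomial size shows that $\max_i\|\Delta_i\|_\infty\le1/2$ with probability tending to one. Wick's formula gives
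\[
m\,\E\int\Delta_i^4\lesssim\frac pm,\qquad\E\Big(m\int\Delta_i^3\Big)^2=6m^2\,\E\int C_i^3\lesssim\frac{\sqrt p}{m}.
\]
Hence, for a small $c>0$, there is a set $\mathcal G_j$ of parameters $b$, with $\pi_j(\mathcal G_j)\to1$, on which the $f_i$ are densities in $\mathcal A_r((1-4\varepsilon)\tau_r^*)$, $\|\Delta_i\|_\infty\le1/2$, and
\begin{equation}\label{eq:good}
\rho+\|A-tUU^\top\|+m\sum_i\Big(\Big|\int\Delta_i^3\Big|+\int\Delta_i^4\Big)\le n^{-c}.
\end{equation}

\medskip\noindent\emph{Comparison with the spiked model.} For $b\in\mathcal G_j$, let $\Pb_b$ be the law of the data. Its likelihood ratio is $\mathcal L_b=\prod_{i,l}(1+\Delta_i(x_l^{(i)}))$, where we suppress the restriction to $S$. Define
\[
y_\omega=\frac{1}{\sqrt m}H^\top\Big(\sum_l\phi_\omega(x_l^{(i)})\Big)_{i\le k},\qquad
\mathcal E_b=\exp\Big\{\sqrt m\sum_\omega b_\omega^\top y_\omega-\frac m2\sum_\omega|b_\omega|^2\Big\}.
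\]
Then
\[
\log\frac{\mathcal L_b}{\mathcal E_b}=\sum_{i,l}\Big\{\log(1+\Delta_i(x^{(i)}_l))-\Delta_i(x^{(i)}_l)+\frac12\|\Delta_i\|_2^2\Big\}.
\]
For $|u|\le1/2$ we have $(1+u)(\log(1+u)-u)=-u^2/2-u^3/6+O(u^4)$. By \eqref{eq:good}, the displayed sum has mean and variance $O(n^{-c})$ under $\Pb_b$. So $\Pb_b(\mathcal L_b\le2\mathcal E_b)\to1$, uniformly over $\mathcal G_j$.

Integrate $\mathcal E_b$ over the $z_\omega$, and use $\log(1-u)\le-u-u^2/2$. With $P=UU^\top$,
\begin{equation}\label{eq:integrated}
\int\mathcal E_b\,d\pi_j=\E_P\prod_\omega(1-\beta w_\omega)^{r/2}\exp\Big\{\frac{\beta w_\omega}{2}\,y_\omega^\top Py_\omega\Big\}\le e^{\ell_{r,t}(V_j)},
\end{equation}
where $V_j=\sigma^{-1}\sum_\omega w_\omega(y_\omega y_\omega^\top-\Id)$. Since $K(x,x)=\sum w_\omega$,
\[
V_j=\frac{m-1}{m}V+\frac{1}{m\sigma}\sum_lH^\top O_lH,
\]
where $O_l$ has zero diagonal and off-diagonal entries $K(x_l^{(i)},x_l^{(i')})$. These entries have means bounded by $M$ and second moments bounded by $M\sigma^2$, so the last term is negligible. Lemma \ref{lem:clt}(b) and \eqref{eq:good} now couple $V_j$ with $tP+G$ up to a negligible error. Thus, for any level $x$ and uniformly over $\mathcal G_j$,
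\begin{equation}\label{eq:trunc}
\Pb_b\{\ell_{r,t}(V_j)>x+1\}\le\mathbb Q_t\{\ell_{r,t}>x\}+o(1).
\end{equation}

\medskip\noindent\emph{Truncation.} Define
\[
\tilde{\mathcal L}_j=1\{\ell_{r,t}(V_j)\le x+1\}\int_{\mathcal G_j}\mathcal L_b\,1\{\mathcal L_b\le2\mathcal E_b\}\,d\pi_j(b).
\]
By \eqref{eq:integrated} and \eqref{eq:trunc},
\begin{equation}\label{eq:tilde}
\tilde{\mathcal L}_j\le2e^{x+1},\qquad1\ge\E_0\tilde{\mathcal L}_j\ge1-\mathbb Q_t\{\ell_{r,t}>x\}-o(1).
\end{equation}
Take $x=(1-\varepsilon)L$. Then $\E_0\tilde{\mathcal L}_j\to1$ by Lemma \ref{lem:gauss}(b). If $b$ and $b'$ come from different priors, their frequencies are disjoint, so $\E_0\mathcal L_b\mathcal L_{b'}=1$. Hence $\E_0\tilde{\mathcal L}_j\tilde{\mathcal L}_{j'}\le1$ for $j\ne j'$. The average $\bar{\mathcal L}$ of the $\tilde{\mathcal L}_j$ therefore satisfies
\[
\E_0\bar{\mathcal L}\to1,\qquad\E_0\bar{\mathcal L}^2\le1+2e^{x+1}/|\mathcal J|\to1 .
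\]
So $\bar{\mathcal L}\to1$ in $L^2$. For any test $\varphi$, the largest type II error over the class is at least $\E_0\{(1-\varphi)\bar{\mathcal L}\}=1-\E_0\varphi-o(1)$. \qed

\subsection{Proof of Proposition \ref{prop:eig}}\label{app:eig}

(a) The function $\lambda_1$ is regular and 1-Lipschitz, and $\lambda_1(W)\ge\tr W/\nu$. The argument of Section \ref{app:upper} applies once we find $x\lesssim1$ such that, with $u=(1+\varepsilon/2)t_1^*$,
\[
L^2e^L\,\Pb\{\lambda_1(G)>x-1\}\to0,\qquad\Pb\{\lambda_1(uP+G)>x+1\}\to1 .
\]
Pass to a subsequence on which $L/\nu\to y$.

If $y=\infty$, then $t_1^*\sim2\sqrt L$, and we take $x=(2+\varepsilon/2)\sqrt L$. The first limit follows from $\Pb\{\lambda_1(G)>2\sqrt\nu+z\}\le e^{-z^2/4}$. The second follows from $\lambda_1(uP+G)\ge u+\tr(PG)$, where $\tr(PG)\sim N(0,2)$.

If $y<\infty$, then $\nu\to\infty$ and $t_1^*/\sqrt\nu\to\vartheta(y)$. Take $x=(\theta+1/\theta)\sqrt\nu$ with $\theta=(1+\varepsilon/4)\vartheta(y)$. The first limit follows from (R3), because $I(\theta)>y$. The second follows from \eqref{eq:spec}, because $\mu_{\theta'}$ has an atom at $\theta'+1/\theta'$ for $\theta'=(1+\varepsilon/3)\vartheta(y)$.

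(b) Let $\tau=(1+\varepsilon)r\sqrt k$. Since $1\le\|\bar f_S\|_2\le\sqrt M$, the bandwidth $h$ of Section \ref{app:upper} is known up to a bounded factor. A fixed number of bandwidths therefore suffices to obtain \eqref{eq:signal} with $(1+\varepsilon/2)r\sqrt\nu$ in place of $(1-o(1))\tau$. For the corresponding kernel, $\lambda_1(A)\ge(1+\varepsilon/2)\sqrt\nu$. Reject when $\lambda_1(W_K)>(2+\delta)\sqrt\nu$ for one of these kernels, where $\delta>0$ is small. The level tends to zero by Lemma \ref{lem:clt}(c) and (R3). The power tends to one by the two cases of Section \ref{app:upper} and the atom in \eqref{eq:spec}.

For the converse, use the construction of Section \ref{app:lower} with the single index $j=(s,S)$ and $t=(1-\varepsilon)\sqrt\nu$. The prior then concentrates on $\mathcal A_r(s,S,(1-4\varepsilon)r\sqrt k)$. By \eqref{eq:second}, $\E e^{2\ell_{r,t}(G)}$ is bounded, so a fixed $x$ gives $\mathbb Q_t\{\ell_{r,t}>x\}\le1/2$. By \eqref{eq:tilde}, the largest type II error of $\varphi$ is at least $1/2-2e^{x+1}\E_0\varphi-o(1)$. The two errors cannot both tend to zero. \qed

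\subsection{Results quoted from the literature}\label{app:quoted}

Here $Z$ denotes a standard normal vector.
\begin{itemize}
\item[](R1) \cite{GSV} Let $X$ be bounded and independent of $Z$, and let $Y=\sqrt\gamma X+Z$. The Kullback--Leibler divergence of $Y$ from $Z$ has derivative $\frac12\E|\E(X\mid Y)|^2$ in $\gamma$, and this derivative is nondecreasing.
\item[](R2) \cite{Pre} For a convex set $C$, the map $a\mapsto\Pb(a+Z\in C)$ is log-concave.
\item[](R3) \cite{DS,BDG} We have $\E\lambda_1(G)\le2\sqrt\nu$. For $\theta>1$, as $\nu\to\infty$,
\[
\nu^{-1}\log\Pb\{\lambda_1(G)\ge(\theta+1/\theta)\sqrt\nu\}\to-\tfrac12\int_2^{\theta+1/\theta}\sqrt{u^2-4}\,du=-I(\theta).
\]
\item[](R4) \cite[Theorem 1]{Chen} If $\psi$ is convex and $\E e^{z\psi(Z)}<\infty$ for all $z>0$, then $z\mapsto z^{-1}\log\E e^{z\psi(Z)}$ is convex.
\end{itemize}
\end{appendices}

\end{document}
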